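# Power Prediction in Large Scale Multiple Testing: The Exact Asymptotic Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ z-scores $X_j\sim N(\mu_j,1)$ are observed, with means drawn independently from an arbitrary unknown distribution. We wish to predict the fraction of two-sided tests that will reject at threshold $t$ once the sample behind each score is enlarged by a fixed factor $a>1$. Sarkar (2010) bounded the mean squared error by $O(n^{-1/a}/\log^2n)$ and gave a lower bound that is smaller by a power of $\log n$.

We find the minimax risk up to a factor $1+o(1)$, uniformly for $t$ up to any fixed multiple of $\sqrt{\log n}$. For fixed $t$ it equals
$$\Big\{C_a\sin^2\big(t\sqrt{(\log n)/a}\big)+o(1)\Big\}\frac{n^{-1/a}}{\log^2n},$$
and along an explicit sequence of $n$ it drops to the order $n^{-1/a}/\log^3n$.

The constant $C_a$ is the value of a Gaussian problem on a complex strip. We do not evaluate it in closed form, but we show that it lies between $0.6L_a$ and $L_a$, where $L_a=2^{-1/a}(1+\sin\frac\pi a)/\sin^2\frac\pi a$. For fixed $t$, $L_a$ is the exact constant for linear estimators, and an explicit estimator attains it.

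# Chapter 1. Introduction

## 1.1 Motivation

A pilot study that tests thousands of genes often has too little power to settle much. Before paying for a larger study, one wants to forecast how many discoveries it would make. Sarkar (2010) showed that this can be done at a polynomial rate with no assumption on the effects. We ask exactly how accurate the forecast can be.

## 1.2 The main problem

Let $X_j=\mu_j+Z_j$ for $1\le j\le n$, where $\mu_j\sim G$ and $Z_j\sim N(0,1)$ are all independent. In the enlarged study the $j$th score is $N(\sqrt a\,\mu_j,1)$. The future positive rate is $PR=1-T(G)$, where
$$T(G)=\int\Psi\,dG,\qquad \Psi(u)=\Pr(|\sqrt a\,u+Z|\le t).$$
The minimax risk is
$$R_n(t)=\inf_{\widehat T}\sup_G E\big(\widehat T-T(G)\big)^2,$$
with the supremum over all probability distributions. Sarkar's class $\mathcal G_1$, a density plus an atom at zero, is weakly dense and therefore has the same minimax risk. We call an estimator *linear* if it has the form $n^{-1}\sum_jF(X_j)$, where $F$ may depend on $n$, $t$ and $a$.

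## 1.3 Summary of results

Throughout, $a>1$ is fixed.

1. Theorem 4.1.1 gives $R_n(t)$ up to a factor $1+o(1)$, over all estimators and uniformly for $0<t\le M\sqrt{\log n}$. For fixed $t$ the logarithmic factor oscillates between $\log^{-2}n$ and $\log^{-3}n$.
2. Theorem 4.2.1 locates the constant $C_a$ within a factor $1.25$, using entropies of harmonic measure.
3. For fixed $t$, Theorem 4.3.1 gives the best linear constant in closed form, with an estimator that attains it. At $a=2$ this constant is $\sqrt2$, against $3$ for Sarkar's estimator.

Chapter 2 reviews earlier work. Chapter 3 develops the method, Chapter 4 states the results, and Chapter 5 concludes. The longer proofs are in Appendix A.

# Chapter 2. Review

## 2.1 Power prediction and deconvolution

The closest work is Sarkar (2010). Theorem 4.1.1 there bounds the risk of a Fourier estimator by $Cn^{-1/a}/\log^2n$. Theorem 4.2.1 there states a lower bound with the power $2+\alpha(1-1/a)+1/a$ of the logarithm. The accompanying construction has $\alpha=2$, so this power is $4-1/a$. Faridani (2026) studies the same target under publication bias and proves polynomial rates and asymptotic normality.

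Butucea and Comte (2009) give upper bounds for general linear functionals in deconvolution. Pensky (2017) adds lower bounds over Sobolev classes. For functionals as smooth as ours, these match only up to logarithms. They also need a Fourier transform without zeros, which $\Psi$ does not have.

Kim and Sen (2026) obtain optimal polynomial exponents for a Gaussian-smoothed prior density. Butucea and Tsybakov (2008) obtain exact constants for density deconvolution when bias dominates variance. In our problem the two have the same order. We know of no earlier determination of the exact order of $R_n(t)$ or of its constant.

## 2.2 Methods

Donoho and Liu (1991) and Polyanskiy and Wu (2019) express minimax risks of linear functionals, up to constant factors, through a modulus of continuity. Polyanskiy and Wu bound such moduli with the three-lines theorem. We use its harmonic-measure form, due to Hirschman (1952).

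The passage to a limit experiment follows Le Cam (1986). Lower bounds from high-frequency perturbations go back to Fan (1991). The argument by one-dimensional subproblems in §A.5 is that of Donoho (1994).

We also quote a result of Donoho, Liu and MacGibbon (1990): the minimax risk for estimating $\vartheta\in[-v,v]$ from one $N(\vartheta,1)$ observation is at least $0.8\,v^2/(1+v^2)$.

# Chapter 3. Methodology

We write $\phi$ for the standard normal density and $\widehat h(\eta)=\int e^{-i\eta x}h(dx)$ for the Fourier transform. The space $C_0$ consists of continuous functions vanishing at infinity. Put
$$\theta=\frac1a,\qquad \tau=\sqrt{\log n},\qquad \gamma=\frac{t\tau}{\sqrt a},\qquad s=\frac{t}{\tau\sqrt a},$$
$$\rho=\sqrt{\sin^2\gamma+s^2},\qquad r_n=\frac{n^{-1/a}}{\log^2n},\qquad \sigma_n=4\rho\sqrt{r_n}.$$

## 3.1 Rescaling at the critical frequency

Let $g_G$ and $h_G$ be the images of $G(du)$ and $e^{-i\tau u}G(du)$ under $u\mapsto u/\tau$. Then $|h_G|\le g_G$ and $\widehat G(\tau+\eta/\tau)=\widehat h_G(\eta)$.

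We have $\widehat\Psi(\xi)=2e^{-\theta\xi^2/2}\sin(t\xi/\sqrt a)/\xi$ and $T(G)=\pi^{-1}\operatorname{Re}\int_0^\infty\widehat\Psi\,\widehat G\,d\xi$. Substituting $\xi=\tau+\eta/\tau$ gives, for every finite real measure $G$,
$$T(G)=\frac{\sigma_n}{2\pi}\operatorname{Re}\int_{-\tau^2}^\infty e^{-\theta q(\eta)}m_n(\eta)\widehat h_G(\eta)\,d\eta,\tag{3.1}$$
where
$$q(\eta)=\eta+\frac{\eta^2}{2\tau^2},\qquad m_n(\eta)=\frac{\sin(\gamma+s\eta)}{\rho\,(1+\eta/\tau^2)}.$$
On the range of integration,
$$|m_n(\eta)|\le2(1+|\eta|),\qquad q(\eta)\ge\eta,\qquad q(\eta)\le\eta/2\ \text{ if }\eta\le0.\tag{3.2}$$
For the first bound, use $|\sin(\gamma+s\eta)|\le\rho(1+|\eta|)$ when $\eta\ge-\tau^2/2$. Otherwise use $|\sin(\gamma+s\eta)|\le s\tau^2(1+\eta/\tau^2)$.

Call a sequence of pairs $(n,t)$ with $n\to\infty$ *convergent* if $\sin(\gamma+s\eta)/\rho$ tends pointwise to a continuous function $m(\eta)\not\equiv0$. Every sequence with $t\le M\tau$ has a convergent subsequence. Indeed, we may assume $s\to s_0$, $\sin\gamma/\rho\to\alpha$ and $s\cos\gamma/\rho\to\alpha'$. Then $\alpha^2+\alpha'^2\ge(1+s_0^2)^{-1}$ and
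$$m(\eta)=\alpha\cos s_0\eta+\alpha'\,\frac{\sin s_0\eta}{s_0},$$
where the last fraction means $\eta$ if $s_0=0$.

## 3.2 A pilot estimator

Define
$$\widehat T_0=\frac1{\pi n}\sum_{j=1}^n\int_0^\tau\widehat\Psi(\xi)e^{\xi^2/2}\cos(\xi X_j)\,d\xi.$$
For bounded $f$, let $N_n(f)$ be $n^{-1/2}\sum_je^{-i\tau X_j}f(X_j/\tau)$ minus its mean. For a real function $m$ of polynomial growth, define $b,k\in C_0$ by
$$b(x)=\frac1{2\pi}\int_0^\infty e^{-\theta\eta}m(\eta)e^{-i\eta x}d\eta,\qquad k(x)=\frac1{2\pi}\int_{-\infty}^0e^{(1-\theta)\eta}m(\eta)e^{-i\eta x}d\eta.$$

**Lemma 3.2.1.** *We have $\sup_GE(\widehat T_0-T)^2\le C\sigma_n^2$, where $C$ depends only on $a$. Along a convergent sequence with limit $m$,*
$$U_n:=\frac{T(G)-\widehat T_0}{\sigma_n}=\operatorname{Re}\Big\{\int b\,dh_G-N_n(k)\Big\}+o(1),\tag{3.3}$$
*where the remainder tends to zero in $L^4$, uniformly in $G$.*

*Proof.* Apply the substitution of §3.1 to $\widehat T_0$, whose mean is the part of (3.1) over $\eta\le0$. This gives exactly
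$$U_n=\operatorname{Re}\Big\{\int b_n\,dh_G-N_n(k_n)\Big\}.$$
Here $b_n$ and $k_n$ are defined like $b$ and $k$, with $q(\eta)$ in the real exponents, $m_n$ for $m$, and $\eta>-\tau^2$. By (3.2) they are uniformly bounded, and along a convergent sequence they converge uniformly to $b$ and $k$. Finally, $E|N_n(f)|^4\le C\|f\|_\infty^4$. ∎

## 3.3 A Gaussian problem on a strip

Let $g$ be a positive probability density. An integrable complex function $h$ whose Fourier transform has compact support extends to an entire function. Let $\mathcal H_g$ be the set of such $h$ satisfying
$$|h|\le g\ \text{ on }\mathbb R,\qquad \|h\|_g^2:=2\int\frac{|h(x+i)|^2}{g(x)}\,dx<\infty.$$
With $g$ known and $h\in\mathcal H_g$ unknown, we observe
$$dY(x)=h(x+i)\,dx+\sqrt{g(x)}\,dW(x),\tag{3.4}$$
where $W$ is complex Brownian motion with $E|dW|^2=dx$. This is a standard Gaussian shift model for the norm $\|\cdot\|_g$. We write $\langle\cdot,\cdot\rangle_g$ for the associated real inner product.

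The target is
$$\Lambda_m(h)=\frac1{2\pi}\operatorname{Re}\int e^{-\theta\eta}m(\eta)\widehat h(\eta)\,d\eta=\operatorname{Re}\int\big\{b(x)h(x)+k(x)h(x+i)\big\}\,dx.\tag{3.5}$$
For example, $\Lambda_1(h)=\operatorname{Re}h(i\theta)$. Thus $h$ is bounded on one edge of the strip $\mathbb S=\{0\le\operatorname{Im}z\le1\}$, is observed with noise on the other edge, and must be recovered inside.

Define $\mathcal R(m)$ as the supremum of the Bayes risk for estimating $\Lambda_m(h)$ under squared error, over all $g$ and all finitely supported priors on $\mathcal H_g$.

**Lemma 3.3.1.** *The map $m\mapsto\mathcal R(m)^{1/2}$ is a seminorm, and*
$$\mathcal R(m)^{1/2}\le\frac1{2\pi}\int\min\{e^{-\theta\eta},e^{(1-\theta)\eta}\}\,|m(\eta)|\,d\eta.$$
*It is positive for continuous $m\not\equiv0$.*

*Proof.* For each prior, the root Bayes risk is the $L^2$ norm of $\Lambda_m(h)-E[\Lambda_m(h)\mid Y]$, which is a seminorm in $m$. By (3.5), the estimator $\operatorname{Re}\int k\,dY$ has root risk at most $\|b\|_\infty+\|k\|_\infty$, which gives the bound.

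For positivity, choose $\widehat h\in C_c^\infty$ with $\Lambda_m(h)\ne0$. Scale it so that $h\in\mathcal H_g$ for the Cauchy density $g$, and use the uniform prior on $\pm h$. ∎

# Chapter 4. Main Results

## 4.1 The minimax risk

**Theorem 4.1.1.** *Fix $a>1$ and $M>0$. As $n\to\infty$, uniformly in $0<t\le M\sqrt{\log n}$,*
$$R_n(t)=(16+o(1))\;\mathcal R\big(\eta\mapsto\sin(\gamma+s\eta)\big)\;\frac{n^{-1/a}}{\log^2n}.$$
*Moreover, with constants depending only on $a$ and $M$,*
$$R_n(t)\asymp\Big\{\sin^2\Big(t\sqrt{\tfrac{\log n}a}\Big)+\frac{t^2}{\log n}\Big\}\frac{n^{-1/a}}{\log^2n},$$
*and $\widehat T_0$ attains this order.*

The proof is in §§A.1–A.4. Put $C_a=16\mathcal R(1)$ and $C_a'=16\mathcal R(\eta\mapsto\eta)$. Both are positive and finite.

**Corollary 4.1.2.** *Fix $a>1$ and $t>0$. Then*
$$R_n(t)=(C_a\sin^2\gamma+o(1))\,r_n.$$
*Along $n=\lceil\exp(a\pi^2l^2/t^2)\rceil$, $l=1,2,\dots$,*
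$$R_n(t)\sim\frac{C_a't^2}{a}\cdot\frac{n^{-1/a}}{\log^3n}.$$

*Proof.* We have $\sin(\gamma+s\eta)-\sin\gamma\to0$. Along the stated sequence, $(-1)^l\sin(\gamma+s\eta)/s\to\eta$. Apply Lemma 3.3.1 and dominated convergence. ∎

So the order in Sarkar's upper bound is sharp precisely when $\sin\gamma$ stays away from zero, and it can be too large by a factor $\log n$. The oscillation arises because the risk is decided by frequencies within $O(1/\tau)$ of $\tau$, and $\widehat\Psi$ may vanish there.

## 4.2 The size of the constant

The harmonic measure of $\mathbb S$ at $i\theta$ has densities
$$P_0(x)=\frac{\sin\pi\theta}{2(\cosh\pi x-\cos\pi\theta)},\qquad P_1(x)=\frac{\sin\pi\theta}{2(\cosh\pi x+\cos\pi\theta)}$$
on the lower and upper edges, with masses $1-\theta$ and $\theta$. Define the probability densities
$$p_0=\frac{P_0}{1-\theta},\qquad p_1=\frac{P_1}\theta,\qquad P=P_0+P_1,\qquad p=\frac{2P_0+P_1}{2-\theta}.$$
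With $H(p)=-\int p\log p$, put
$$A_a=16\Big(\frac\theta2\Big)^\theta(1-\theta)^{1-\theta}e^{-(2-\theta)H(p)-\theta H(p_1)}.$$

**Theorem 4.2.1.** *For every $a>1$, $\ 0.8A_a\le C_a\le A_a$.*

The proof is in §A.5.

## 4.3 An optimal linear estimator

Define
$$K(z)=\frac{2^{-(\theta+iz)/2}\sin(\frac{\pi\theta}2+\frac\pi4)}{4i\sin\pi\theta}\cdot\frac{\sinh\frac\pi2(z+i\theta)\,\cosh\frac\pi2(z-i\theta)}{\sinh\frac\pi2(z-i\theta)\,\sinh\frac\pi2(z+\frac i2)},$$
$$f_*(z)=\frac1{2\pi(\theta+iz)}-K(z).$$
Our estimator adds one correction to the pilot:
$$\widehat T_1=\widehat T_0+4\sqrt{r_n}\,\sin\gamma\cdot\operatorname{Re}\frac1{\sqrt n}\sum_{j=1}^ne^{-i\tau X_j}f_*\Big(\frac{X_j}\tau+i\Big).$$
Let $\widehat T_S$ be Sarkar's estimator. It is obtained from $\widehat T_0$ by replacing the cutoff at $\tau$ with the kernel $(1+e^{\xi^2}/n)^{-1}$. Put
$$L_a=2^{-1/a}\,\frac{1+\sin(\pi/a)}{\sin^2(\pi/a)},\qquad S_a=\frac{3+\cos(\pi/a)}{\sin^2(\pi/a)}.$$

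**Theorem 4.3.1.** *Fix $a>1$ and $t>0$.*

1. *The minimax risk among linear estimators and the maximal risk of $\widehat T_1$ both equal $(L_a\sin^2\gamma+o(1))\,r_n$.*
2. *The maximal risk of $\widehat T_S$ equals $(S_a\sin^2\gamma+o(1))\,r_n$.*
3. *$A_a\le L_a\le\frac43A_a$, and $A_a=L_a$ only for $a=2$. In particular, $0.6L_a\le C_a\le L_a$.*

The proof is in §A.6. The ratio $S_a/L_a$ is about $2.12$ at $a=2$ and $2.58$ at $a=4$, and it tends to $4$ as $a\to\infty$. If $a\ne2$ and $\sin\gamma$ stays away from zero, part 3 shows that no linear estimator is asymptotically minimax.

# Chapter 5. Conclusion and Future Work

For fixed $a$, the logarithmic gap between Sarkar's bounds for $\mathcal G_1$ is now closed, and the leading constant is identified. We have no closed form for $C_a$, and the estimator attaining it is obtained only through a minimax theorem. The explicit estimator $\widehat T_1$ has a constant within a factor $5/3$ of $C_a$. We have not treated growing $a$ or Sarkar's sparse class $\mathcal G_2$.

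# Appendix A. Proofs

## A.1 A smoothing kernel

For $\lambda\ge1$, let $\kappa(x)=\lambda\kappa_0(\lambda x)$, where
$$\kappa_0(x)=\frac1{3\pi}\sum_{j=-1}^1\frac{\sin^2(x+j)}{(x+j)^2}.$$
This is an even probability density. For fixed $\lambda$ it is comparable to $(1+x^2)^{-1}$, and $\widehat\kappa$ is supported in $[-2\lambda,2\lambda]$.

Let $I=[-2\lambda-1,2\lambda+1]$. For $\psi\in C^2(I)$, write $\psi[h*\kappa]$ for the function with Fourier transform $\psi\widehat h\widehat\kappa$. If $|h|\le g$ as measures, then
$$\big|\psi[h*\kappa]\big|\le C_\lambda\|\psi\|_{C^2(I)}\;g*\kappa.\tag{A.1}$$
To see this, multiply $\psi$ by a smooth cutoff supported in $I$ and equal to one on $[-2\lambda,2\lambda]$. The inverse transform of the product is at most $C_\lambda\|\psi\|_{C^2(I)}(1+x^2)^{-1}$ in modulus. Also $(1+x^2)^{-1}*\kappa\le C_\lambda\kappa$, and (A.1) follows.

Taking $\psi(\eta)=e^{-\eta}$ gives $|(h*\kappa)(x+i)|\le C_\lambda(g*\kappa)(x)$. Hence $h*\kappa\in\mathcal H_{g*\kappa}$ whenever $g$ is a probability measure.

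Now let $h$ be holomorphic inside $\mathbb S$ with $|h(z)|\le Ce^{-\pi|\operatorname{Re}z|}$, and let $g$ be a positive density. A contour shift gives $(h*\kappa)(z)=\int h(z-y)\kappa(y)\,dy$ on $\mathbb S$. Therefore
$$\|h*\kappa\|_{g*\kappa}\le\|h\|_g,\qquad (h*\kappa)(i\theta)\to h(i\theta)\ \text{ as }\lambda\to\infty,\tag{A.2}$$
where the first statement follows from Cauchy–Schwarz.

## A.2 Extending the Gaussian problem to measures

Let $\Theta$ be the set of pairs of measures $(g,h)$ with $g(\mathbb R)\le1$ and $|h|\le g$. It is compact and metrizable in the vague topology. Let $\mathcal A$ be the separable space of functions in $C_0(\mathbb S)$ that are holomorphic in the interior.

Let $W_g$ be complex Gaussian white noise with
$$EW_g(f)\overline{W_g(f')}=\int f\bar f'\,dg,\qquad EW_g(f)W_g(f')=0.$$
For $f\in\mathcal A$, put
$$Y(f)=\int f\,dh+W_g\big(f(\cdot+i)\big),\qquad U=\operatorname{Re}\Big\{\int b\,dh-W_g(k)\Big\}.$$
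For fixed $g$ and a prior $\Pi$ on $\{h:|h|\le g\}$, let $B(g,\Pi)$ be the least mean squared error for predicting $U$ from $Y$. Write $\Pi*\kappa$ for the law of $h*\kappa$.

**Lemma A.2.1.**

1. *Let $g$ be a positive probability density, and let $\Pi$ be carried by a subset of $\mathcal H_g$ on which $\Lambda_m$ and $\|\cdot\|_g$ are bounded. Then $B(g,\Pi)$ is the Bayes risk for $\Lambda_m$ in model (3.4).*
2. *For probability measures $g$, we have $B(g,\Pi)^{1/2}\le B(g*\kappa,\Pi*\kappa)^{1/2}+\varepsilon_\lambda$, where $\varepsilon_\lambda\to0$ as $\lambda\to\infty$.*
3. *In all cases, $B(g,\Pi)\le\mathcal R(m)$.*

*Proof.* (1) By Cauchy's theorem, $Y(f)=\int f(x+i)\,dY(x)$. The functions $f(\cdot+i)$ include all functions with Fourier transform in $C_c^\infty$, so they are dense in $L^2(g)$. The two observations therefore generate the same completed $\sigma$-field. By (3.5), $U=\Lambda_m(h)-\operatorname{Re}\int k\,dY$, and the last term is observed.

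(2) Take a white noise $\widetilde W$ on $\mathbb R^2$ with control measure $g(dx)\kappa(y)\,dy$. Realize $W_g(f)=\widetilde W(f(x))$ and $W_{g*\kappa}(f)=\widetilde W(f(x+y))$. Let primes denote the smoothed problem, and put $f_\kappa(z)=\int f(z+y)\kappa(y)\,dy\in\mathcal A$. Then
$$Y'(f)=Y(f_\kappa)+\widetilde W\big(f(x+y+i)-f_\kappa(x+i)\big).$$
The last integrand is orthogonal to all functions of $x$ alone, so the last term is independent of $(h,W_g)$. Thus $Y'$ cannot predict $U$ better than $Y$ does. Finally,
$$\|U'-U\|_{L^2}\le\|b*\kappa-b\|_\infty+\sup_x\Big(\int|k(x+y)-k(x)|^2\kappa(y)\,dy\Big)^{1/2}.$$
The right side tends to zero because $b,k\in C_0$.

(3) If $g$ has mass less than one, put the missing mass at the origin. This adds independent noise to $U$ and $Y$. Revealing that noise restores the original problem, so $B$ does not decrease. We may therefore assume that $g$ is a probability measure.

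By (A.1) and dominated convergence, the map $h\mapsto h*\kappa$ on the compact set $\{|h|\le g\}$ is continuous for the distance $\|\cdot\|_{g*\kappa}+|\Lambda_m(\cdot)|$. Hence $\Pi*\kappa$ can be replaced by a finitely supported prior that moves each point arbitrarily little in this distance.

The target is bounded, and the total variation distance between two Gaussian shifts is at most their distance in $\|\cdot\|_{g*\kappa}$. So the Bayes risk also changes arbitrarily little. Part 1 now gives $B(g*\kappa,\Pi*\kappa)\le\mathcal R(m)$. Apply part 2 and let $\lambda\to\infty$. ∎

## A.3 Proof of Theorem 4.1.1: upper bound

We show that $\limsup R_n(t)/\sigma_n^2\le\mathcal R(m)$ along every convergent sequence.

Let $f,f'$ be bounded and uniformly continuous on $\mathbb R$. Then $f(X_1/\tau)-f(\mu_1/\tau)\to0$ in $L^2$, uniformly in $G$. Also $Ee^{-ij\tau Z_1}=n^{-j^2/2}$. Hence, uniformly in $G$,
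$$EN_n(f)\overline{N_n(f')}=\int f\bar f'\,dg_G+o(1),\qquad EN_n(f)N_n(f')=o(1).\tag{A.3}$$

Next let $f$ be bounded and uniformly continuous on $\mathbb S$, and holomorphic inside. Put
$$Y_n(f)=n^{-1/2}\sum_je^{-i\tau X_j}f(X_j/\tau+i).$$
Shift the contour of the Gaussian integral by $-i\tau$ and use $e^{\tau^2/2}=\sqrt n$. Uniformly in $G$, this gives
$$EY_n(f)=\int Ef(x+Z/\tau)\,h_G(dx)=\int f\,dh_G+o(1).\tag{A.4}$$

Choose dense sequences $f_l$ in $\mathcal A$ and $e_l$ in $C_0(\mathbb R)$, and define
$$V_n=\Big(Y_n(f_l),\ n^{-1}\sum_je_l(X_j/\tau)\Big)_{l\le J},\qquad V=\Big(Y(f_l),\ \int e_l\,dg\Big)_{l\le J}.$$
Suppose that $(g_{G_n},h_{G_n})\to(g,h)$ in $\Theta$. By (3.3), (A.3), (A.4) and the Lindeberg theorem, $(U_n,V_n)$ converges in law to $(U,V)$. The fourth moments of $U_n$ are uniformly bounded.

The estimators with values in $[0,1]$ form a weak-* compact convex set, on which each risk is convex and lower semicontinuous. By the minimax theorem, there are finitely supported priors on $G$ with Bayes risk $R_n(t)-o(\sigma_n^2)$.

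Pass to a subsequence that realizes the limit superior and along which the induced laws of $(g_G,h_G)$ converge weakly to a law $\Pi$ on $\Theta$. By Skorokhod's representation, $(U_n,V_n)$ also converges in law under these priors.

For bounded continuous $\delta$, the estimator $\widehat T_0+\sigma_n\delta(V_n)$ then shows that
$$\limsup R_n(t)/\sigma_n^2\le E_\Pi\big(U-\delta(V)\big)^2.$$
Take the infimum over $\delta$ and let $J\to\infty$. By martingale convergence and Lemma A.2.1(3), the right side tends to
$$E_\Pi\operatorname{Var}(U\mid g,Y)=E_\Pi B\big(g,\Pi(\cdot\mid g)\big)\le\mathcal R(m).\qquad∎$$

## A.4 Proof of Theorem 4.1.1: lower bound

Fix $\lambda$, a probability density $g$, and measurable functions $c_j$ for $j\ge0$. Assume that $c_0$ is real and that $|c_j|\le C\nu^j$ for some $\nu<1$. Put $\bar g=g*\kappa$, $h_j=(c_jg)*\kappa$ and $x=u/\tau$, and define
$$D_0(u)=\frac{h_0(x)}\tau,\qquad D(u)=D_0(u)+\frac2\tau\operatorname{Re}\sum_{j\ge1}h_j(x)e^{ij\tau u}.$$

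**Lemma A.4.1.** *Along a convergent sequence, $\int D=\int c_0g$ for large $n$, and*
$$\int\Psi\,(D-D_0)=\sigma_n\{\Lambda_m(h_1)+o(1)\}.$$
*Moreover, uniformly in $u$,*
$$\tau(D_0*\phi)(u)=h_0(x)+O(\tau^{-2})\,\bar g(x),$$
$$\tau\sqrt n\,\big((D-D_0)*\phi\big)(u)=2\operatorname{Re}\{h_1(x+i)e^{i\tau u}\}+O(\tau^{-2})\,\bar g(x).$$

*Proof.* The $j$th term has Fourier transform $\widehat h_j(\tau(\xi-j\tau))$, supported in $|\xi-j\tau|\le2\lambda/\tau$. The conjugate terms are supported in $\xi<0$ for large $n$. This gives the total integral.

In (3.1), the term $j=1$ contributes $\sigma_n\{\Lambda_m(h_1)+o(1)\}$. The terms $j\ge2$ are supported in $\eta\ge\tau^2-2\lambda$, so by (3.2) they contribute $o(\sigma_n)$.

Convolution with $\phi$ multiplies $\widehat h_j(\eta)$ by
$$n^{-j^2/2}e^{-j\eta}e^{-\eta^2/(2\tau^2)}.$$
In $C^2(I)$, the last factor is $1+O(\tau^{-2})$, and the whole multiplier has norm at most $C_\lambda^jn^{-j^2/2}$ for $j\ge1$. Apply (A.1) to each term. ∎

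Now fix a positive density $g$, a finitely supported prior $\Pi$ on $\mathcal H_g$, and $\nu\in(0,1)$. For $h$ in the support of $\Pi$, take $c_j=(\nu h/g)^j$ and call the resulting function $G_h$. For $|w|<1$,
$$Q(w):=1+2\operatorname{Re}\sum_{j\ge1}w^j=\frac{1-|w|^2}{|1-w|^2}>0.$$
Therefore
$$G_h(u)=\frac1\tau\int\kappa(x-y)\,Q\Big(\nu\frac{h(y)}{g(y)}e^{i\tau u}\Big)g(y)\,dy$$
is a probability density for large $n$. Here $h_1=\nu\,h*\kappa$, and $D_0=\bar g(x)/\tau$ does not depend on $h$. Lemma A.4.1 gives
$$T(G_h)=T(D_0)+\sigma_n\{\Lambda_m(h_1)+o(1)\},\qquad \frac{G_h*\phi}{D_0*\phi}=1+\frac{v_h}{\sqrt n},$$
where
$$v_h(u)=\frac{2\operatorname{Re}\{h_1(x+i)e^{i\tau u}\}}{\bar g(x)}+O(\tau^{-2}).$$

The functions $v_h$ are uniformly bounded and have mean zero under $D_0*\phi$. By the Riemann–Lebesgue lemma,
$$\int v_hv_{h'}\,(D_0*\phi)\to\langle h_1,h_1'\rangle_{\bar g}.$$
A Taylor expansion and the central limit theorem show that the $n$-sample likelihood ratios converge jointly in law to those of (3.4), with density $\bar g$ and signals $h_1$.

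For a finite prior, the Bayes risk is the null expectation of a nonnegative continuous function of the likelihood ratios and the target values. By Fatou's lemma, $\liminf R_n(t)/\sigma_n^2$ is at least the Bayes risk of the limit problem. Letting $\nu\uparrow1$ and using Lemma A.2.1(1,2), we obtain
$$\liminf R_n(t)/\sigma_n^2\ge B(\bar g,\Pi*\kappa)\ge\big(B(g,\Pi)^{1/2}-\varepsilon_\lambda\big)_+^2.$$
Let $\lambda\to\infty$ and take the supremum over $g$ and $\Pi$.

Together with §A.3, this proves $R_n(t)/\sigma_n^2\to\mathcal R(m)$ along every convergent sequence. By Lemma 3.3.1, along the same sequence,
$$\rho^{-2}\,\mathcal R\big(\sin(\gamma+s\,\cdot)\big)\to\mathcal R(m)\in(0,\infty).$$
Every sequence with $t\le M\tau$ has a convergent subsequence, so both uniform statements follow. The claim about $\widehat T_0$ is Lemma 3.2.1. ∎

## A.5 Proof of Theorem 4.2.1

Write $\Lambda=\Lambda_1$, and let
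$$A=\sup_{g}\ \sup_{h\in\mathcal H_g}\frac{\Lambda(h)^2}{1+\|h\|_g^2}.$$

*Step 1: $0.8A\le\mathcal R(1)\le A$.* The segment $\{ch:-1\le c\le1\}$ is a bounded normal mean problem with radius $\|h\|_g$. Its minimax risk is the supremum of Bayes risks over finite priors. The result quoted in §2.2 therefore gives the lower bound.

For the upper bound, let $\mathcal C\subset\mathcal H_g$ be the symmetric convex hull of the support of a finite prior. We may assume that $\Lambda$ does not vanish identically on $\mathcal C$. Let $h_*$ maximize $\Lambda(h)/(1+\|h\|_g^2)^{1/2}$ over $\mathcal C$, and put
$$d=\frac{\Lambda(h_*)}{1+\|h_*\|_g^2}.$$
The first-order condition and symmetry give $|\Lambda(h)-d\langle h_*,h\rangle_g|\le d$ on $\mathcal C$. The linear statistic with mean $d\langle h_*,h\rangle_g$ and variance $d^2\|h_*\|_g^2$ thus has risk at most $d^2(1+\|h_*\|_g^2)\le A$.

*Step 2: $16A=A_a$.* Let $v=\|h\|_g^2>0$, and define the probability density $\ell(x)=2|h(x+i)|^2/(vg(x))$. The function $\log|h|$ is subharmonic and bounded above on $\mathbb S$. Therefore
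$$\begin{aligned}2\log|h(i\theta)|&\le\int P_0\log g^2+\int P_1\log(vg\ell/2)\\&=\theta\log(v/2)+(2-\theta)\int p\log g+\theta\int p_1\log\ell\\&\le\theta\log(v/2)-(2-\theta)H(p)-\theta H(p_1).\end{aligned}$$
The last step is Gibbs' inequality. The maximum of $v^\theta/(1+v)$ is $\theta^\theta(1-\theta)^{1-\theta}$, attained at $v=\theta/(1-\theta)$. Hence $16A\le A_a$.

For the converse, take this $v$ and $g=p$. Let $h$ be the outer function on $\mathbb S$ with $h(i\theta)>0$ and boundary moduli
$$|h(x)|=p(x),\qquad |h(x+i)|^2=v\,p(x)p_1(x)/2.$$
Equality then holds throughout the display above. Both boundary moduli are comparable to $e^{-\pi|x|}$. So $h$ is $\operatorname{sech}^2\frac\pi2(z-\frac i2)$ times a bounded outer function, and (A.2) applies. Since $h*\kappa\in\mathcal H_{p*\kappa}$, letting $\lambda\to\infty$ gives $16A\ge A_a$. ∎

## A.6 Proof of Theorem 4.3.1

The function $K$ has no zeros in $\mathbb S$. Its only pole there is $i\theta$, with residue $1/(2\pi i)$. Away from the pole, $K$ is bounded on a slightly wider strip. Hence $f_*$ is bounded, uniformly continuous and holomorphic on $\mathbb S$.

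The identities
$$2\big|\sinh\tfrac\pi2(x+iy)\big|^2=\cosh\pi x-\cos\pi y,\qquad 2\big|\cosh\tfrac\pi2(x+iy)\big|^2=\cosh\pi x+\cos\pi y$$
give
$$|K(x)|^2=\frac{L_a}{16}\,\frac{P_0(x)}{P(x)},\qquad \frac12|K(x+i)|^2=\frac{L_a}{16}\,\frac{P_1(x)}{P(x)}.\tag{A.5}$$

We argue along subsequences on which $\sin\gamma$ converges. If the limit is zero, then (3.2) and (A.4) show that $\widehat T_1$ and $\widehat T_S$ have risk $o(r_n)$, and parts 1 and 2 hold. Otherwise $m=\pm1$ and $\sigma_n^2\sim16r_n\sin^2\gamma$. The sign plays no role, so take $m=1$.

*Part 1, upper bound.* Here $b(x)=1/\{2\pi(\theta+ix)\}$ and $k(x)=-b(x+i)$. By (3.3) and (A.4),
$$\frac{T-\widehat T_1}{\sigma_n}=\operatorname{Re}\Big\{\int K\,dh_G+N_n\big(K(\cdot+i)\big)\Big\}+o(1)$$
in $L^2$, uniformly in $G$. By (A.3), Jensen's inequality and (A.5), the second moment is at most
$$\int\Big\{|K(x)|^2+\tfrac12|K(x+i)|^2\Big\}\,g_G(dx)+o(1)=\frac{L_a}{16}+o(1).$$

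*Part 1, lower bound.* Suppose $n^{-1}\sum_jF(X_j)$ has maximal risk $R\le1$, and put $\beta(u)=EF(u+Z)-\Psi(u)$. Its risk at the point mass at $u$ gives
$$\beta(u)^2+n^{-1}EF(u+Z)^2\le R+4/n.$$
Let $G$ be a probability density and $\Delta$ a real function with $|\Delta|\le CG$. We have $\int\Psi\Delta=\int F\,(\Delta*\phi)-\int\beta\Delta$, so Cauchy–Schwarz yields
$$\Big(\int\Psi\Delta\Big)^2\le\Big(R+\frac4n\Big)\Big\{\int\frac{\Delta^2}G+n\int\frac{(\Delta*\phi)^2}{G*\phi}\Big\}.\tag{A.6}$$

The meromorphic continuation of $P_0$ has the same pole and residue in $\mathbb S$ as $K$, and $P_0(x+i)=-P_1(x)$. Thus $h=P_0/K$ is holomorphic and zero-free on $\mathbb S$, with $h(i\theta)=1$ and $|h(z)|\asymp e^{-\pi|\operatorname{Re}z|}$. By (A.5),
$$|h(x)|^2=\frac{16P_0P}{L_a},\qquad |h(x+i)|^2=\frac{8P_1P}{L_a},\qquad \int\frac{|h|^2}P+\|h\|_P^2=\frac{16}{L_a}.\tag{A.7}$$

Put $c=h/P$, which is bounded, and $w=\nu c/|c|$ with $0<\nu<1$. Apply Lemma A.4.1 with $g=P$ to two choices of coefficients:

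- For $G$, take $c_j=w^j$ for even $j$ and $c_j=0$ for odd $j$.
- For $\Delta$, take $c_j=|c|w^j$ for odd $j$ and $c_j=0$ for even $j$.

With $Q_\pm=Q(\pm w(y)e^{i\tau u})>0$, these are
$$G(u)=\frac1\tau\int\kappa(x-y)\frac{Q_++Q_-}2P(y)\,dy,$$
$$\Delta(u)=\frac1\tau\int\kappa(x-y)\,|c(y)|\,\frac{Q_+-Q_-}2P(y)\,dy.$$
By Cauchy–Schwarz, $\Delta^2/G$ is at most the integral defining $G$ with an extra factor $|c(y)|^2$. The first assertion of Lemma A.4.1 then gives $\int\Delta^2/G\le\int|h|^2/P$.

The remaining assertions, with the Riemann–Lebesgue lemma and (A.2), give
$$\frac1{\sigma_n}\int\Psi\Delta\to\nu\operatorname{Re}(h*\kappa)(i\theta),\qquad n\int\frac{(\Delta*\phi)^2}{G*\phi}\to\nu^2\|h*\kappa\|_{P*\kappa}^2\le\|h\|_P^2.$$
Insert these into (A.6), and use (A.7) and $1/n=o(\sigma_n^2)$. Letting $\nu\uparrow1$ and $\lambda\to\infty$ gives $\liminf R/\sigma_n^2\ge L_a/16$.

*Part 2.* Sarkar's kernel equals $(1+e^{2q(\eta)})^{-1}$. The proof of Lemma 3.2.1 gives (3.3) for $\widehat T_S$, with $b$ and $k$ replaced by
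$$\tilde b(x)=\frac1{2\pi}\int\frac{e^{(2-\theta)\eta-i\eta x}}{1+e^{2\eta}}\,d\eta,\qquad \tilde k(x)=\frac1{2\pi}\int\frac{e^{(1-\theta)\eta-i\eta x}}{1+e^{2\eta}}\,d\eta.$$
Both are largest in modulus at $x=0$, where
$$\tilde b(0)=\frac1{4\sin(\pi\theta/2)},\qquad \tilde k(0)=\frac1{4\cos(\pi\theta/2)}.$$
By (A.3), the maximal risk divided by $\sigma_n^2$ tends to $\tilde b(0)^2+\frac12\tilde k(0)^2=S_a/16$. The point mass at zero attains this limit.

*Part 3.* For $h=P_0/K$, the function $\log|h|$ is harmonic on $\mathbb S$ with linear growth. The Poisson formula at $i\theta$ and (A.7) give
$$\log(L_a/16)=\int P_0\log(P_0P)+\int P_1\log(P_1P/2).$$
Subtracting $\log(A_a/16)$,
$$\log(L_a/A_a)=(2-\theta)H(p)-(1-\theta)H(p_0)-H(P).$$
Since $(2-\theta)p=(1-\theta)p_0+P$, the right side is $2-\theta$ times a weighted Jensen–Shannon divergence between $p_0$ and $P$. It is nonnegative. It vanishes exactly when $p_0=P$, that is, when $\cos\pi\theta=0$, or $a=2$.

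The densities $p_0$ and $P=(1-\theta)p_0+\theta p_1$ are the images of the Bernoulli laws with parameters $0$ and $\theta$ under the channel $l\mapsto p_l$. With $y=1-\theta$, the data processing inequality gives
$$\log(L_a/A_a)\le(1+y)\log(1+y)-y\log(4y)\le\log\tfrac43,$$
where the maximum occurs at $y=1/3$. The bounds on $C_a$ now follow from Theorem 4.2.1. ∎
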